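\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}

\title{One Channel and One Frozen Kernel Suffice:\\ Classification and Approximation Rates for Neural Flow Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
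We determine which operators can be approximated by the neural flow
$\partial_t z=\cW z+c_t+\beta_t\cdot x+\alpha_t\psi(z)$ on $L^2(\T^d)$. The model has one channel, no lifting or projection, and $d+2$ scalar controls. Its linear part $\cW$ is a convolution, an elliptic operator or their sum, and is never trained. The activation $\psi$ is any Lipschitz function that is neither affine nor periodic. We prove that the flow approximates every continuous operator, uniformly on compact sets, if and only if $\cW$ violates the comparison principle. When the comparison principle holds, it approximates exactly the order-preserving operators, except for pure transport and one-dimensional diffusion. In particular, a scalar reaction--diffusion equation in dimension $d\ge2$ is a universal approximator on inputs of fixed mean. For ReLU-type activations and kernels with a negative part, a ReLU network operator of size $S$ and any width is emulated with $O(S)$ switches of the controls, so its approximation rates carry over. The results extend to one-channel convolutional networks of finite depth.
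\end{abstract}

\section{Introduction}
Neural operators approximate maps between function spaces by alternating linear operators with a pointwise activation. Their universality is usually proved by extracting many linear features of the input, processing them with a wide network, and expanding the result in a basis. Such proofs say little about what the evolution of a function under the layers can do by itself. This matters most for architectures derived from evolution equations, whose state has few channels and whose linear part is local.

For neural operators, universal approximation goes back to Chen and Chen \cite{ChenChen}, and error estimates are available for Fourier neural operators \cite{KLM} and DeepONets \cite{LMK}. Lanthaler, Li and Stuart \cite{LLS} showed that a spatial average is all the nonlocality one needs, provided that the number of channels may grow and the lifting and projection are trained. Yu et al.\ \cite{Yu} constructed deep operator networks of bounded width that act on a vector of sensor values.

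For flow models in finite dimensions, control theory has given universal approximation and interpolation results under weak assumptions \cite{LiLinShen,RuizZuazua,DuanCai}, and Cuchiero, Larsson and Teichmann \cite{CLT} showed that five scalar controls suffice for interpolation. On a fixed finite grid, convolutional flows with trainable kernels and a fixed number of channels were studied by Lin, Shen and Li \cite{LinShenLi} for shift-equivariant targets. Recently, Cai and Tai \cite{CaiTai} characterized the nonlinearities for which flows with separation structure on such a grid approximate all orientation-preserving diffeomorphisms.

For flow models in infinite dimensions, Chen, He and Tai \cite{CHT} proved universality of the flow $\dot z=\cW_tz+b_t+\alpha_t\psi(z)$ on a product $\cZ^D$ of function spaces, with Leaky ReLU activation. This separation structure originates in the PottsMGNet model \cite{Potts}. In their construction the lifting and projection depend on the approximation problem, the number $D$ of channels grows with the accuracy, and every channel is constant in space. The flow therefore acts as an ordinary differential equation in $\R^D$, also in the convolutional case. They name general activations and quantitative rates as open directions.

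In this work we remove the lifting, the projection, all channels but one, and the training of the linear part. What remains is a scalar evolution equation with $d+2$ scalar controls. Theorem~\ref{thm:main} shows that, outside two degenerate cases, the comparison principle is the only restriction on its expressive power. If the principle fails, the flow approximates every continuous operator. This happens for every piecewise continuous kernel with a negative part, however small its support. If the principle holds, the flow approximates every operator compatible with it. The activation need only be Lipschitz, nonaffine and nonperiodic. Theorem~\ref{thm:rate} shows that, for ReLU-type activations and kernels with a negative part, this minimal model emulates a ReLU network operator of any width with only a constant factor more parameters. The magnitudes of the controls are not bounded in these results.

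In the language of control theory, Theorem~\ref{thm:main} describes what one control can do to a whole compact set of initial states. The results on finite-dimensional forcing in \cite{AS,GHM,Ner} let the control depend on the initial state. We borrow from them the use of large controls over short times, and from bilinear control \cite{DucaNer} the conjugation of a short free evolution by a large multiplier. We also use the idea of registers from the theory of narrow networks \cite{HaninSellke,KidgerLyons}, and max--min representations of monotone functions \cite{Sill}. The main new step is to store the registers in small regions of a single function and to make the frozen linear part exchange data between any two of them without disturbing the others.

Section~\ref{sec:model} describes the model. Section~\ref{sec:uap} proves well-posedness and the classification, and Section~\ref{sec:rates} gives the rates. Section~\ref{sec:depth} treats finite depth, zero padding and abstract spaces. Section~\ref{sec:concl} lists what remains open, and the appendix proves a lemma on activations.

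\section{Neural flow operators with one channel and a frozen linear part}\label{sec:model}

\subsection{The flow model}
Let $\T^d=\R^d/\mathbb Z^d$ and let $\cZ=L^2(\T^d;\R)$, with norm $\|\cdot\|$ and the almost everywhere order. We study
\begin{equation}\label{eq:flow}
\partial_tz=\cW z+c_t+\beta_t\cdot x+\alpha_t\psi(z),\quad 0<t\le T,\qquad z(0)=v\in\cZ,
\end{equation}
where $x$ is represented in $[0,1)^d$. The control $\theta_t=(c_t,\beta_t,\alpha_t)\in\R\times\R^d\times\R$ is constant on each of finitely many time intervals, called \emph{pieces}. As in \cite{CHT}, the final time $T$ is free. The \emph{flow map} is $\cF^T_{\theta_t}:v\mapsto z(T)$. A flow map with $N$ pieces has $(d+3)N$ real parameters, including the durations.

The linear part is fixed and has the form $\cW z=\cA z+w*z$, under the following assumptions.
\begin{itemize}
\item[(W1)] $\cA$ is a differential operator of order $m$ with real constant coefficients. Either $m\le1$, which includes $\cA=0$, or $m$ is even and the principal symbol satisfies $A_m(\xi)<0$ for $\xi\neq0$. Symbols are taken with respect to $e^{2\pi i\xi\cdot x}$.
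\item[(W2)] $w:\T^d\to\R$ is bounded, and continuous on an open set of full measure.
\end{itemize}
The statements $w=0$ and $w\ge0$ are understood almost everywhere.

\begin{definition}
The operator $\cW$ is
\begin{itemize}
\item \emph{signed} if $m\ge4$, or if $w<0$ on a set of positive measure;
\item \emph{degenerate} if $w=0$ and either $m\le1$ or $(m,d)=(2,1)$;
\item \emph{cooperative} otherwise, that is, if $m\le2$, $w\ge0$ and $\cW$ is not degenerate.
\end{itemize}
\end{definition}

\subsection{Classical models covered}
For $\cA=0$, equation \eqref{eq:flow} is a one-channel convolutional flow with periodic padding. Piecewise constant kernels of small support correspond to convolutional layers, and trigonometric polynomials to Fourier layers. Constant kernels give the averaging layer of \cite{LLS}. For $\cA=\Delta$ and $w=0$ we obtain a scalar reaction--diffusion equation, which is cooperative when $d\ge2$. The Swift--Hohenberg operator $-(1+\Delta)^2$ is signed.

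\subsection{Activation functions}
We call $\psi:\R\to\R$ \emph{admissible} if it is Lipschitz and neither affine nor periodic. We call it \emph{of ReLU type} if it is Lipschitz and $\psi'(s)$ has limits $\kappa_+\ne\kappa_-$ as $s\to\pm\infty$ through points of differentiability. ReLU, Leaky ReLU, ELU, GELU, SiLU and softplus are of ReLU type. They are all admissible, as are $\tanh$ and the sigmoid. For $a,b\ge0$ we write
\[
\Lambda_{a,b}(s)=\begin{cases}as,&s\ge0,\\ bs,&s<0.\end{cases}
\]

\begin{remark}
These restrictions cannot be dropped. An affine $\psi$ gives affine flow maps. If $\psi$ has period $\varpi$ and $\cW\one=0$, every flow map commutes with $v\mapsto v+\varpi$. If the $i$th component of $\beta_t$ is removed, functions independent of $x_i$ stay so; a similar obstruction for periodic padding is noted in \cite{CaiTai}.
\end{remark}

\section{Well-posedness and universal approximation properties}\label{sec:uap}

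\subsection{Well-posedness and the comparison principle}
A map $\cO$ from a subset of $\cZ$ to $\cZ$ or $\R$ is \emph{order preserving} if $u\le v$ implies $\cO(u)\le\cO(v)$. The symbol of $\cW$ has real part bounded above, so $P_t=e^{t\cW}$ is a strongly continuous semigroup on $\cZ$.

\begin{proposition}\label{prop:wp}
If $\psi$ is Lipschitz, \eqref{eq:flow} has a unique mild solution, and each flow map is globally Lipschitz on $\cZ$. If $P_t$ is order preserving for all $t\ge0$, then so is each flow map. This holds when $m\le2$ and $w\ge0$.
\end{proposition}
\begin{proof}
The first assertion follows on each piece by Picard iteration \cite[Section 6.1]{Pazy}. For the second, take $\mu\ge|\alpha|\operatorname{Lip}\psi$ and write the equation with linear part $\cW-\mu$ and nondecreasing nonlinearity $\alpha\psi(s)+\mu s$. Every Picard iterate is then order preserving in $v$. If $m\le2$ and $w\ge0$, both factors of $P_t=e^{t\cA}e^{t(w*\cdot)}$ are convolutions with positive measures.
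\end{proof}

We will use the following short-time properties of the convolution kernel $k_t$ of $P_t$.

\begin{lemma}\label{lem:kernel}
As $t\downarrow0$, the following hold.
\begin{itemize}
\item[(i)] If $z\in\cZ$ vanishes outside $E$, and $E'$ is at positive distance from $E$, then
\begin{equation}\label{eq:offdiag}
t^{-1}\one_{E'}P_tz\to\one_{E'}(w*z)\quad\text{in }\cZ.
\end{equation}
\item[(ii)] If $m\ge2$, then $k_t$ is continuous, $\sup_{|x|\ge\rho}|k_t(x)|=O(t)$ for each $\rho>0$, and $t^{d/m}k_t(t^{1/m}y)$ converges locally uniformly in $y\in\R^d$ to a continuous function $q(y)$ with $q(0)>0$. If $m\ge4$, then $q$ takes a negative value.
\end{itemize}
\end{lemma}
\begin{proof}
Let $q_t$ be the kernel of $e^{t\cA}$. If $m\le1$, it is a point mass of bounded weight at distance $O(t)$ from $0$. If $m\ge2$, it is the periodization of $t^{-d/m}Q_t(t^{-1/m}x)$, where $\widehat Q_t(\xi)=\exp(tA(t^{-1/m}\xi))$ and $A$ is the full symbol of $\cA$. By (W1), $\widehat Q_t\to e^{A_m}$ in the Schwartz space. Hence $Q_t\to q$ in that space, where $\widehat q=e^{A_m}$.

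In both cases $q_t$ has bounded total variation and is $O(t^2)$ uniformly on $\{|x|\ge\rho\}$. Moreover,
\[
k_t=q_t+tw_t,\qquad w_t=q_t*\sum_{j\ge1}\frac{t^{j-1}}{j!}w^{*j},
\]
where $w_t$ is uniformly bounded and tends to $w$ in $L^2$. This gives (i) and the estimates in (ii). Finally, $q$ is real and $q(0)=\int e^{A_m}>0$. If $m\ge4$, the second derivatives of $e^{A_m}$ vanish at $0$. Thus $\int|y|^2q(y)\,dy=0$, and $q$ is negative somewhere.
\end{proof}

\subsection{Universal approximation properties}
Let $\cC\subset\cZ$ be compact. We call a continuous map $\cO:\cC\to\cZ$ \emph{reachable} if for every $\varepsilon>0$ some flow map of \eqref{eq:flow} satisfies
\[
\sup_{v\in\cC}\|\cO(v)-\cF^T_{\theta_t}(v)\|\le\varepsilon .
\]

\begin{theorem}\label{thm:main}
Assume \textup{(W1)} and \textup{(W2)}, and let $\psi$ be admissible. Let $\cC\subset\cZ$ be compact and let $\cO:\cC\to\cZ$ be continuous.
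\begin{itemize}
\item[(a)] If $\cW$ is signed, then $\cO$ is reachable.
\item[(b)] If $\cW$ is cooperative, then $\cO$ is reachable if and only if it is order preserving.
\item[(c)] If $\cW$ is degenerate, then reachable maps are order preserving, and the converse fails already on some two-point set $\cC$.
\end{itemize}
In particular, the flow approximates every continuous operator on every compact set if and only if $P_t$ fails to preserve order for some $t>0$.
\end{theorem}

Two different functions with the same mean are never comparable. So for cooperative $\cW$ \emph{every} continuous operator is reachable on a compact set of inputs with a common mean, for instance of probability densities.

The proof needs five lemmas and some terminology. A reachable map has \emph{cost} at most $N$ if the approximating flow maps can all be chosen with at most $N$ pieces. A continuous map from $\cZ$, or from a closed subspace, into $\cZ$ is a \emph{gate} (of cost at most $N$) if its restriction to every compact set is reachable (with cost at most $N$). We use the following facts without further mention.
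\begin{itemize}
\item A gate composed with a gate is a gate, a gate composed with a reachable map is reachable, and the costs add. Indeed, approximate the outer map first, on the compact image of the inner one. The resulting flow map is Lipschitz, so it remains to approximate the inner map well enough.
\item Limits that are uniform on compact sets preserve both notions \emph{and preserve any common bound on the cost}.
\item Suppose that $g_j(x,s)\to g(x,s)$ for almost every $x$ and all $s$, with a common Lipschitz constant in $s$ and a common bound on $|g_j(x,0)|$. Then the maps $z\mapsto g_j(\cdot,z(\cdot))$ converge uniformly on compact subsets of $\cZ$, by dominated convergence and equicontinuity.
\end{itemize}
Throughout, $\psi$ is admissible. \emph{Bounds on costs are asserted only when $\psi$ is of ReLU type}, and $C$ then denotes a constant depending only on $d$ and $w$. Functions on $\R$ act on $\cZ$ pointwise.

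\begin{lemma}\label{lem:act}
The operators $P_t$, the translations $z\mapsto z+c+\beta\cdot x$, and the maps $\Lambda_{a,b}$ with $a,b>0$ are gates of cost at most $10$.
\end{lemma}

The proof is given in Appendix~\ref{app}. The next lemma localizes these gates. A \emph{box} is a product of arcs in $\T^d$.

\begin{lemma}\label{lem:box}
Let $E$ be a union of $n\ge1$ disjoint boxes, or the complement of such a union. For $c\in\R$ and $a,b\ge0$, the maps
\[
z\mapsto z+c\one_E,\qquad z\mapsto\one_E\Lambda_{a,b}(z)+\one_{E^c}z
\]
are gates of cost at most $Cn$.
\end{lemma}
\begin{proof}
Say that $g\in L^\infty$ has cost at most $N$ if the translations by all its multiples are gates of cost at most $N$. For $\lambda>|c|$,
\[
\Lambda_{1+c/\lambda,1}(z+\lambda g)-\lambda g=z+c\,(g+z/\lambda)_+\longrightarrow z+cg_+\qquad(\lambda\to\infty).
\]
So $g_+$ then has cost at most $2N+10$. For $B=\prod_i[l_i,r_i]\subset[0,1]^d$, put $g=\sum_i\bigl((l_i-x_i)_++(x_i-r_i)_+\bigr)$. The functions $(1-\lambda g)_+$ have cost at most $C$ and tend to $\one_B$. Up to a null set, a box in $\T^d$ is a disjoint union of at most $2^d$ such sets. Hence $\one_E$ and $\one_{E^c}$ have cost at most $Cn$.

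For $a,b>0$, the maps
\[
z\mapsto\Lambda_{1,b}(z+\lambda\one_{E^c})-\lambda\one_{E^c},\qquad
z\mapsto\Lambda_{a,1}(z-\lambda\one_{E^c})+\lambda\one_{E^c}
\]
act on $E$ as $\Lambda_{1,b}$ and $\Lambda_{a,1}$, and tend to the identity on $E^c$ as $\lambda\to\infty$. Compose the two limits. Zero slopes follow by a further limit.
\end{proof}

In particular, we can multiply $z$ on $E$ by any nonnegative constant, or erase it there. The next lemma switches the kernel on between two chosen boxes only.

\begin{lemma}\label{lem:transfer}
Let $B,B'$ be boxes and let $E$ be a measurable set, all three at positive distance from each other. For $\lambda>0$, the map
\[
z\mapsto z+\lambda\one_{B'}\bigl(w*(\one_Bz)\bigr)
\]
is a gate of cost at most $C$ on the subspace of functions vanishing outside $B\cup B'\cup E$.
\end{lemma}
\begin{proof}
Enlarge $B,B'$ slightly to boxes $\widetilde B,\widetilde B'$ that are still at positive distance from each other and from $E$. Let $\mu_t$ equal $(\lambda/t)^{1/2}$ on $\widetilde B$, $(t/\lambda)^{1/2}$ on $\widetilde B'$, and $1$ elsewhere. Then $G_t=\mu_t^{-1}P_t\mu_t$ is a linear gate of cost at most $C$. We let $t\downarrow0$ and use \eqref{eq:offdiag}.

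If $z$ is supported in $B$, then $G_tz=P_tz\to z$ on $\widetilde B$, and $G_tz=\lambda t^{-1}P_tz\to\lambda w*z$ on $\widetilde B'$. On the rest of the torus $G_tz$ has norm $O(t^{1/2})$. If $z$ is supported in $B'$ or in $E$, then $G_tz=P_tz\to z$ on that one of the three regions which contains the support, and $G_tz$ has norm $O(t^{1/2})$ on the other two.

Thus $G_tz\to z+\lambda\one_{\widetilde B'}(w*(\one_Bz))$ on the whole subspace. The convergence is uniform on compact sets by the uniform boundedness principle. Finally, erase the result on $\widetilde B'\setminus B'$, which is a union of at most $2d$ disjoint boxes.
\end{proof}

We now store finitely many numbers in one function. Fix the compact set $\cC$, and let $B_r(x)$ be the closed cube with center $x$ and side $2r$. A \emph{state} is a pair $(X,f)$, where $X=(x_1,\dots,x_n)$ consists of distinct points, called \emph{registers}, and $f:\cC\to\R^n$ is continuous. The state is \emph{reachable} (with cost at most $N$) if for every $\eta>0$ there are $r<\eta$ and a reachable map $u:\cC\to\cZ$ (with cost at most $N$) such that the cubes $B_r(x_j)$ are disjoint and, for all $v\in\cC$,
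\begin{equation}\label{eq:rep}
|u(v)-f_j(v)|\le\eta\ \text{ a.e.\ on }B_r(x_j),\qquad u(v)=0\ \text{ outside }\textstyle\bigcup_jB_r(x_j).
\end{equation}

For fixed $X$, reachability and cost bounds pass to uniform limits in $f$. A new register with value $0$ can be created at any free point at no cost. By Lemma~\ref{lem:box} we can, at cost $C$, delete a register, add a constant to it, or apply $\Lambda_{a,b}$ to it. Every increasing piecewise linear bijection of $\R$ is a composition of translations and maps $\Lambda_{a,b}$. So we can also apply any continuous nondecreasing function to a register, without a cost bound.

When $w\ne0$, we fix a point $\gamma$ and an open cube $U$ centered at $\gamma$ such that $w$ is continuous and nonzero on $\overline U$, with sign $\varsigma$. We choose $\varsigma=-1$ whenever $w<0$ on a set of positive measure. This is possible by (W2).

\begin{lemma}\label{lem:add}
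Let $\cW$ be signed or cooperative, let $(X,f)$ be reachable, and let $i\ne j$. The state obtained by replacing $f_j$ with $f_j+\lambda f_i$ is reachable for every $\lambda>0$, and for every $\lambda\in\R$ if $\cW$ is signed. If $w\neq0$ and $\varsigma=-1$, the additional cost is at most $C$ for every $\lambda\in\R$.
\end{lemma}
\begin{proof}
\emph{Step 1: the case $w\ne0$.}
Suppose first that $x_j-x_i\in U$, and let $\lambda>0$. Apply Lemma~\ref{lem:transfer} to a map $u$ satisfying \eqref{eq:rep}, with $B=B_r(x_i)$, $B'=B_r(x_j)$ and coefficient $\lambda/(|B|\,|w(x_j-x_i)|)$. As $\eta\to0$, the function added on $B'$ tends uniformly to $\varsigma\lambda f_i$.

In general, fix an even $J\ge2$ such that the $J$-fold sum $U+\dots+U$ is $\T^d$. The chains $x_i=y_0,y_1,\dots,y_J=x_j$ with all increments in $U$ form a nonempty open subset of $(\T^d)^{J-1}$. We may therefore take the intermediate points distinct and outside $X$. Create registers there, pass the value along the chain, and delete them. This adds $\varsigma^J\lambda f_i=\lambda f_i$ to register $j$ at cost $C$. If $\varsigma=-1$, a chain with $J+1$ steps adds $-\lambda f_i$.

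\emph{Step 2: moving registers when $m\ge2$.}
Since $k_t$ is continuous, for fixed $t$ and $u$ as in \eqref{eq:rep} we have
\begin{equation}\label{eq:sample}
(2r)^{-d}P_tu(v)\longrightarrow\sum_l f_l(v)\,k_t(\cdot-x_l)\quad\text{uniformly on }\T^d\times\cC\text{ as }\eta\to0.
\end{equation}
Restrict this function to small cubes around any distinct points $y_1,\dots,y_{n'}$. We find that the state with values $\sum_lk_t(y_p-x_l)f_l$ at the points $y_p$ is reachable. We call this operation \emph{sampling}. By Lemma~\ref{lem:kernel} there are $\vartheta,c_1,c_2>0$ such that, for small $t$,
\begin{equation}\label{eq:peak}
c_1t^{-d/m}\le k_t(x)\le c_2t^{-d/m}\quad\text{when }|x|\le\vartheta t^{1/m}.
\end{equation}

Let $X(s)$, $0\le s\le1$, be a smooth path of tuples of distinct points with $X(0)=X$. Divide it into $O(t^{-1/m})$ steps in which each point moves by at most $\vartheta t^{1/m}$. At each step, sample at the new positions $y_p$ and divide register $p$ by $k_t(y_p-x_p)$, where $x_p$ is its previous position. Different registers stay a fixed distance apart. So each step multiplies the vector of values by a matrix $I+O(t^{1+d/m})$, and the product of these matrices is $I+O(t^{1+(d-1)/m})$. Letting $t\to0$ shows that $(X(1),f)$ is reachable. Registers can thus be moved along any path without collisions, with no change of their values.

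\emph{Step 3: addition when $m\ge2$.}
Let $\lambda>0$. Assume that $d\ge2$, or that $d=1$ and $x_i,x_j$ are neighbors on the circle. For small $t$, choose $y$ and $y'$ at distance $\vartheta t^{1/m}$ from $x_i$ and $x_j$ respectively, in the same component of $\T^d\setminus X$. Sample at $(X,y)$, and divide by $k_t(0)$ at the points of $X$ and by $k_t(y-x_i)$ at $y$. The new values are $(f,f_i)+o(1)$ as $t\to0$.

Move the extra register to $y'$ by Step 2, and multiply it by $\lambda k_t(0)/k_t(x_j-y')$. This factor is positive and bounded by \eqref{eq:peak}. Sample at $X$ and divide by $k_t(0)$. Register $j$ now holds $f_j+\lambda f_i+o(1)$, and each other register $l$ holds $f_l+o(1)$. Let $t\to0$.

\emph{Step 4: negation when $m\ge4$.}
Choose $y_*$ with $q(y_*)<0$. Sample at $X$ with $x_i$ replaced by $x_i+t^{1/m}y_*$. Divide that register by $|k_t(t^{1/m}y_*)|$ and the others by $k_t(0)$, and move it back to $x_i$. As $t\to0$, this replaces $f_i$ by $-f_i$ and leaves the other values unchanged. Negating $f_i$ before and after an addition gives negative $\lambda$.

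These steps cover all cases except $d=1$, $w=0$, $m\ge4$ with $x_i,x_j$ not neighbors. In that case the additions between neighbors, with arbitrary real coefficients, generate $\mathrm{SL}_n(\R)$, which contains the required matrix.
\end{proof}

Consequently, if $(X,f)$ is reachable, so is $(Y,\Gamma f)$ for any tuple $Y$ of distinct points and any nonnegative matrix $\Gamma$ of the right size. One computes $\Gamma f$ at points outside $X\cup Y$, deletes $X$, copies the result to $Y$, and deletes the auxiliary registers. If $\cW$ is signed, $\Gamma$ may be any real matrix. The last lemma shows that the flow can perform its own lifting and projection.

\begin{lemma}\label{lem:code}
Let $\cW$ be signed or cooperative, let $g_1,\dots,g_n\in\cZ$ be nonnegative, and let $X$ consist of $n$ distinct points.
\begin{itemize}
\item[(i)] The state on $X$ with values $\langle v,g_1\rangle,\dots,\langle v,g_n\rangle$ is reachable.
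\item[(ii)] If $(X,f)$ is reachable, then so is the map $v\mapsto\sum_if_i(v)g_i$.
\end{itemize}
\end{lemma}
\begin{proof}
Divide $\T^d$ into cells $Q=x_Q+[0,h)^d$ with $h=1/M$. Let $\Pi_h$ be the orthogonal projection onto the functions that are constant on each cell. For (ii), put $F_Q=h^{-d}\sum_if_i\int_Qg_i$, so that $\sum_QF_Q\one_Q=\Pi_h\sum_if_ig_i$. The values $F_Q$ can be placed in any distinct registers.

\emph{The case $w=0$.} Here $m\ge2$, and $P_t\cC$ is equicontinuous. Applying $P_t$ and restricting to small cubes shows that the state with values $(P_tv)(x_Q)$ is reachable. The nonnegative combinations $\sum_Q(P_tv)(x_Q)\int_Qg_i$ tend to $\langle v,g_i\rangle$ uniformly on $\cC$, as $h\to0$ and then $t\to0$. This proves (i). By \eqref{eq:sample}, the map $\sum_Qh^dF_Q\,k_t(\cdot-x_Q)$ is reachable. The same two limits give (ii).

\emph{The case $w\ne0$.} Let $\gamma_h$ be a grid point nearest to $\gamma$, and put $y_Q=x_Q+\gamma_h$ and $y_Q'=x_Q-\gamma_h$. For $x\in Q$, both $y_Q-x$ and $x-y'_Q$ lie in $B_{2h}(\gamma)$, which is contained in $U$ for small $h$. Define
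\begin{equation}\label{eq:omega}
\omega(h)=\sup_{x\in B_{2h}(\gamma)}\Bigl|\frac{w(x)}{w(\gamma)}-1\Bigr|,
\end{equation}
so that $\omega(h)\to0$ as $h\to0$. For small $r$, the reduced cells $Q^r=x_Q+[2r,h-2r]^d$ and the cubes $B_r(y)$ around the grid points $y$ are at positive distance from each other.

For (i), erase the input outside $\bigcup_QQ^r$. Apply Lemma~\ref{lem:transfer} from each $Q^r$ to $B_r(y_Q)$ with $\lambda=h^{-d}/|w(\gamma)|$, and then erase the reduced cells. Letting $r\to0$, we reach the state with values $\varsigma\ell_Q$, where
\[
\ell_Q(v)=h^{-d}\int_Q\frac{w(y_Q-x)}{w(\gamma)}\,v(x)\,dx .
\]
If $\varsigma=-1$, then $\cW$ is signed and the sign can be removed. Since $\|\sum_Q\ell_Q(v)\one_Q-\Pi_hv\|\le\omega(h)\|v\|$, the nonnegative combinations $\sum_Q\ell_Q(v)\int_Qg_i$ tend to $\langle v,g_i\rangle$ uniformly on $\cC$.

For (ii), place $\varsigma F_Q$ at $y'_Q$ and delete all other registers. Apply Lemma~\ref{lem:transfer} from each $B_r(y'_Q)$ to $Q^r$ with $\lambda=(2r)^{-d}/|w(\gamma)|$, and erase the cubes. Letting $\eta\to0$ in \eqref{eq:rep}, we reach a map $u$ with
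\begin{equation}\label{eq:decode}
u(v)=\sum_QF_Q(v)\frac{w(\cdot-y'_Q)}{w(\gamma)}\one_Q,\qquad
\Bigl\|u(v)-\sum_QF_Q(v)\one_Q\Bigr\|\le\omega(h)\Bigl\|\sum_QF_Q(v)\one_Q\Bigr\| .
\end{equation}
Now let $h\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cone of nonnegative functions is closed in $\cZ$. So in cases (b) and (c), reachable maps are order preserving by Proposition~\ref{prop:wp}.

We prove sufficiency in (a) and (b) together. As $\cO(\cC)$ is compact, $\Pi_h\cO\to\cO$ uniformly on $\cC$. It is therefore enough to reach $\Pi_h\cO=\sum_Qf_Q\one_Q$, where $f_Q(v)$ is the mean of $\cO(v)$ on $Q$. Each $f_Q$ is continuous, and in case (b) it is order preserving.

Let $\mathcal L$ be the smallest set of functions on $\cC$ that is closed under $\max$ and $\min$ and contains the functions $v\mapsto\langle v,g\rangle+c$. Here $c\in\R$, and $g\in\cZ$ is arbitrary in case (a) and nonnegative in case (b). By the lattice form of the Stone--Weierstrass theorem \cite{Stone}, a continuous function is a uniform limit of members of $\mathcal L$ if it agrees with some member of $\mathcal L$ at each pair of points.

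If $f_Q(u)=f_Q(v)$, a constant will do. Suppose that $f_Q(u)>f_Q(v)$. In case (a) take $g=u-v$. In case (b) we cannot have $u\le v$, and we take $g=(u-v)_+\ne0$. In both cases $\langle u-v,g\rangle>0$, so a positive multiple of $\langle\cdot,g\rangle$ plus a constant agrees with $f_Q$ at $u$ and $v$. Thus each $f_Q$ lies in the closure of $\mathcal L$.

Any finite list of members of $\mathcal L$ forms a reachable state. Indeed, the affine generators are supplied by Lemma~\ref{lem:code}(i), where in case (a) we write $g=g_+-g_-$ and use Lemma~\ref{lem:add}. Moreover, uniformly on bounded sets,
\[
\chi^{-1}\bigl(\chi(s)+\chi(s')\bigr)\longrightarrow
\begin{cases}\max(s,s')&\text{for }\chi(s)=e^{\lambda s},\\ \min(s,s')&\text{for }\chi(s)=-e^{-\lambda s},\end{cases}
\qquad\lambda\to\infty .
\]
These expressions use only copying, addition and increasing functions of one register. Passing to the limit, we find that the state with values $(f_Q)_Q$ is reachable. Lemma~\ref{lem:code}(ii) shows that $\Pi_h\cO$ is reachable.

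It remains to give the examples in (c). The difference $\delta$ of two solutions with the same control solves $\partial_t\delta=\cA\delta+V(t,x)\delta$ with $V$ bounded. If $m\le1$, then $\delta(T)$ is a translate of $\delta(0)$ multiplied by a function. So for a box $B$ of measure $1/2$, the order-preserving map $0\mapsto0$, $\one_B\mapsto\one$ is not reachable. If $(m,d)=(2,1)$, the number of zeros of $\delta(t)$ does not increase \cite{Angenent}, whereas every continuous function close to $\sin4\pi x$ in $\cZ$ has at least four zeros. So the map $0\mapsto0$, $\sin2\pi x\mapsto\sin4\pi x$ is not reachable. It is order preserving because its two inputs are incomparable.

The final assertion follows from (a) and Proposition~\ref{prop:wp}.
\end{proof}

\section{Application I: Approximation rates}\label{sec:rates}
Limits do not increase cost, so the construction also bounds the number of pieces. We compare the flow with operators built from ordinary networks of unrestricted width and depth.

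A \emph{ReLU network} is a finite acyclic directed graph in which each node other than an input computes an affine function of its predecessors, possibly followed by $s\mapsto s_+$. Its \emph{size} $S$ is the number of nodes plus the number of edges. Take distinct sensors $x_1,\dots,x_n\in\T^d$ and a network with $n$ inputs and one output node $G_Q$ for each cell $Q$ of side $1/M$. The associated \emph{network operator} is
\begin{equation}\label{eq:netop}
\cG(v)=\sum_QG_Q\bigl(v(x_1),\dots,v(x_n)\bigr)\one_Q,\qquad v\in C(\T^d).
\end{equation}

\begin{theorem}\label{thm:rate}
Assume \textup{(W1)} and \textup{(W2)}. Let $\psi$ be of ReLU type, let $w<0$ on a set of positive measure, and let $\omega$ be given by \eqref{eq:omega}. There are constants $C$ and $M_0$, depending only on $d$ and $w$, with the following property. For every network operator $\cG$ of size $S$ with $M\ge M_0$, every compact $\cC\subset C(\T^d)$ and every $\varepsilon>0$, there is a flow map with at most $CS$ pieces such that
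\[
\|\cF^T_{\theta_t}(v)-\cG(v)\|\le\omega(1/M)\,\|\cG(v)\|+\varepsilon\qquad\text{for all }v\in\cC .
\]
\end{theorem}

The number of pieces does not depend on $\varepsilon$, on $\cC$ or on the weights of the network. If $w$ is a negative constant on some open set, as for piecewise constant kernels or $w\equiv-1$, we can choose $\gamma$ in that set, and the first error term vanishes.

\begin{proof}
Erase the input outside small cubes around the sensors. By Lemma~\ref{lem:box} and the equicontinuity of $\cC$, the state with values $v(x_1),\dots,v(x_n)$ is reachable with cost at most $Cn$.

Go through the other nodes in topological order. For each one, create a register, perform one addition for each incoming edge, add the bias, and apply $\Lambda_{1,0}$ if required. Each operation costs at most $C$ by Lemmas~\ref{lem:box} and~\ref{lem:add}, whatever the number of registers present. Then copy the outputs, multiplied by $\varsigma$, to the points $y'_Q$ and delete all other registers, using auxiliary registers if these points are occupied. This costs at most $CS$.

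The passage to \eqref{eq:decode}, with $F_Q=G_Q$, uses $M^d\le S$ transfers and erasures. So the map $u$ in \eqref{eq:decode} has cost at most $CS$, and the estimate there proves the theorem.
\end{proof}

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:rate}, let $w$ be Lipschitz near $\gamma$ and let $0<\varepsilon<1$.
\begin{itemize}
\item[(a)] Suppose that $\sup_{\cC}\|\cO\|\le1$ and that a network operator of size $S(\varepsilon)$ approximates $\cO$ on $\cC$ with error $\varepsilon$. Then a flow map with at most $C(S(\varepsilon)+\varepsilon^{-d})$ pieces approximates $\cO$ with error $3\varepsilon$.
\item[(b)] Let $\cC=\{v:\|v\|_\infty\le1,\ \operatorname{Lip}v\le1\}$, and let $\cO:\cC\to\cC$ be $L$-Lipschitz in the supremum norm. Then error $\varepsilon$ is achieved with at most $\exp(C_L\varepsilon^{-d})$ pieces, where $C_L$ depends only on $d$, $w$ and $L$.
\end{itemize}
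\end{corollary}
\begin{proof}
(a) We have $\omega(h)\le Ch$ and $\|\cG(v)\|\le2$. If necessary, subdivide the output cells until $M\ge M_0$ and $2\omega(1/M)\le\varepsilon$. This adds at most $C\varepsilon^{-d}$ nodes and edges and does not change $\cG$. Apply Theorem~\ref{thm:rate}.

(b) The set $\cC$ has an $\varepsilon$-net $\{v_l\}$ in the supremum norm with at most $\exp(C\varepsilon^{-d})$ elements \cite{KT}. Take $M=\lceil1/\varepsilon\rceil$, use the grid points as sensors, and set
\[
G_Q=\min_l\Bigl(\cO(v_l)(x_Q)+L\max_j|v(x_j)-v_l(x_j)|\Bigr).
\]
The inner maximum differs from $\|v-v_l\|_\infty$ by at most $C\varepsilon$, so $|G_Q-\cO(v)(x_Q)|\le CL\varepsilon$. A maximum or minimum of two numbers is a ReLU network of constant size, so the whole network has size at most $\exp(C\varepsilon^{-d})$. Rescale $\varepsilon$ and apply (a).
\end{proof}

By (a), every algebraic rate for operators of the form \eqref{eq:netop} gives an algebraic rate for the one-channel flow. The exponent is the same whenever $S(\varepsilon)\ge\varepsilon^{-d}$.

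\section{Application II: Finite depth, zero padding and abstract spaces}\label{sec:depth}
Following \cite{CHT}, we discretize in time to obtain networks of finite depth. Let $\cA=0$. The explicit Euler scheme gives the residual network
\begin{equation}\label{eq:res}
z^\ell=z^{\ell-1}+\Delta t\bigl(w*z^{\ell-1}+c_\ell+\beta_\ell\cdot x+\alpha_\ell\psi(z^{\ell-1})\bigr).
\end{equation}
For the Leaky ReLU family $\sigma_a=\Lambda_{1,a}$, splitting with variable steps gives the plain network
\begin{equation}\label{eq:plain}
z^\ell=\sigma_{a_\ell}\bigl(\lambda_\ell z^{\ell-1}+\tau_\ell\,w*z^{\ell-1}+c_\ell+\beta_\ell\cdot x\bigr),\qquad a_\ell,\lambda_\ell>0,\quad\tau_\ell\ge0 .
\end{equation}
In both, $z^0=v$, the output is the last layer, and all layers share the untrained kernel $w$.

\begin{theorem}\label{thm:depth}
Let $w\ne0$ satisfy \textup{(W2)}.
\begin{itemize}
\item[(a)] For admissible $\psi$, the networks \eqref{eq:res} approximate, uniformly on compact sets, every continuous operator if $w<0$ on a set of positive measure, and every continuous order-preserving operator if $w\ge0$.
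\item[(b)] Theorem~\ref{thm:main}\textup{(a,b)}, Theorem~\ref{thm:rate} and Corollary~\ref{cor:rate} hold for the networks \eqref{eq:plain}, with depth in place of the number of pieces.
\end{itemize}
\end{theorem}
\begin{proof}
(a) For a fixed control, the right side of \eqref{eq:flow} is globally Lipschitz in $z$ and has finitely many jumps in time. So the Euler scheme converges uniformly on bounded sets, and Theorem~\ref{thm:main} applies.

(b) The networks are globally Lipschitz and closed under composition, and they preserve order if $w\ge0$. The translations and the maps $\Lambda_{a,b}$ of Lemma~\ref{lem:act} are single layers. For $w\ne0$ and $\cA=0$, the constructions use $P_t$ only in Lemma~\ref{lem:transfer}, through the strong limit $P_t\to I$ and \eqref{eq:offdiag}. The single layer $z\mapsto z+t\,w*z$ has both properties.
\end{proof}

The convolution in \cite{CHT} is an integral over a bounded domain, which corresponds to zero padding. Our results hold on the cube in that setting as well.

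\begin{theorem}
Let $\Omega=(0,1)^d$, $\cZ=L^2(\Omega)$ and $\cW z(x)=\int_\Omega w(x-y)z(y)\,dy$, where $w\in C(\R^d)$ and $w(0)\ne0$. If $w$ is negative somewhere in $(-1,1)^d$, then Theorem~\ref{thm:main}\textup{(a)} holds, and Theorem~\ref{thm:rate} holds with $\gamma=0$, sensors in $\Omega$ and $\cC\subset C(\overline\Omega)$. Otherwise Theorem~\ref{thm:main}\textup{(b)} holds.
\end{theorem}
\begin{proof}
The operator $\cW$ is bounded, so Proposition~\ref{prop:wp}, \eqref{eq:offdiag} and Lemmas~\ref{lem:act}--\ref{lem:transfer} remain valid. Let $U$ be a small cube centered at $0$ on whose closure $w$ has a constant sign $\varsigma$. For a fixed large even $J$, subdivision of a segment joins any two points of $\Omega$ by chains of $J$ and of $J+1$ steps with increments in $U$. So Step 1 of Lemma~\ref{lem:add} applies.

If $\varsigma=1$ but $w(y'-y)<0$ for some $y,y'\in\Omega$, route the chain through one step from a free point near $y$ to a free point near $y'$. This gives negative coefficients at cost $C$. In Lemma~\ref{lem:code}, take $M\ge2$ and choose distinct points $y_Q=y_Q'\in\partial Q\cap\Omega$. Small cubes around them are separated from the reduced cells, and $y_Q-Q\subset B_{2h}(0)$. The remaining arguments are unchanged.
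\end{proof}

Finally, we return to the abstract setting of \cite{CHT}. One channel suffices there too, and the lifting and projection can be fixed before the target and the accuracy are known.

\begin{corollary}
Let $\cW$ be signed or cooperative and let $\psi$ be admissible. Let $\mathcal X,\mathcal Y$ be Banach spaces. Fix a bounded injective linear map $\mathcal P$ from $\mathcal X$ into the functions of mean zero in $\cZ$, and a bounded linear map $\mathcal R:\cZ\to\mathcal Y$ with dense range. Then the maps $\mathcal R\circ\cF^T_{\theta_t}\circ\mathcal P$ are dense in $C(\cC,\mathcal Y)$ for every compact $\cC\subset\mathcal X$.
\end{corollary}
\begin{proof}
By a partition of unity, any $\cO\in C(\cC,\mathcal Y)$ is uniformly close to $\mathcal R\circ\widetilde\cO$ for some continuous $\widetilde\cO:\cC\to\cZ$. The map $\widetilde\cO\circ\mathcal P^{-1}$ is continuous on the compact set $\mathcal P(\cC)$. It is order preserving, since no two different elements of that set are comparable. Apply Theorem~\ref{thm:main}.
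\end{proof}

\section{Conclusions}\label{sec:concl}
A neural flow with separation structure needs neither many channels, nor trained kernels, nor a trained lifting and projection in order to approximate operators. The spatial domain provides the memory, and one fixed linear operator moves information within it. Outside two degenerate cases, the comparison principle decides whether the flow reaches all continuous operators or exactly the order-preserving ones.

Three questions remain open. First, our rates count parameters and do not bound their magnitude or precision, and we prove no lower bound on the number of pieces. Second, for purely differential $\cW$ we obtain no rate. Third, for one-dimensional diffusion we show that the zero number gives a further obstruction, but we do not describe the reachable operators.

\appendix
\section{Proof of Lemma~\ref{lem:act}}\label{app}
For a Lipschitz function $g:\R\to\R$, let $\phi_g^\tau$, $\tau\in\R$, be the flow of $\dot s=g(s)$.

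\medskip
\noindent\textbf{1. Gates of cost one.}
The zero control gives $P_t$. Let $F(z)$ be either $c+\beta\cdot x$ or $\tau\psi(z)$, and solve $\partial_tz=\cW z+\delta^{-1}F(z)$ for time $\delta$. After rescaling time,
\[
z_\delta(t)=P_{\delta t}v+\int_0^tP_{\delta(t-t')}F(z_\delta(t'))\,dt',\qquad0\le t\le1.
\]
Let $\bar z$ solve $\partial_t\bar z=F(\bar z)$ with $\bar z(0)=v$. When $v$ ranges over a compact set and $t\in[0,1]$, the values $F(\bar z(t))$ form a compact set. Since $P_t\to I$ uniformly on compact sets, Gronwall's inequality gives $z_\delta(1)\to\bar z(1)$ uniformly in $v$. So the translations by $c+\beta\cdot x$ and the maps $\phi_\psi^\tau$ are gates of cost one.

\medskip
\noindent\textbf{2. Activations of ReLU type.}
One of $\kappa_\pm$ is nonzero. We treat $\kappa_+\neq0$; the other case is symmetric. The difference $e(t)=\phi^t_\psi(R+s)-\phi^t_\psi(R)$ solves $\dot e=V(t)e$, where $V(t)$ is the mean of $\psi'$ between the two trajectories. As $R\to\infty$, both trajectories tend to $+\infty$ uniformly for $|t|\le|\tau|$. Hence
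\[
\phi^\tau_\psi(R+s)-\phi^\tau_\psi(R)\to e^{\kappa_+\tau}s,
\]
with Lipschitz constants at most $e^{|\tau|\operatorname{Lip}\psi}$. So every positive dilation is a gate of cost at most $3$.

The map $s\mapsto\phi_\psi^\tau(\lambda s)/\lambda$ is the time-$\tau$ flow of $\psi(\lambda\,\cdot)/\lambda$. As $\lambda\to\infty$ it tends to $\Lambda_{a,b}$ with $a=e^{\kappa_+\tau}$ and $b=e^{\kappa_-\tau}$, again with bounded Lipschitz constants. The ratio $a/b$ is an arbitrary positive number, since $\kappa_+\ne\kappa_-$. One more dilation gives every $\Lambda_{a,b}$ with $a,b>0$, at cost at most $3+1+3+3$.

\medskip
\noindent\textbf{3. Admissible activations.}
Let $\mathfrak p$ be the set of Lipschitz $g$ such that $\phi_g^\tau$ is a gate for all $\tau\in\R$. We show that $\mathfrak p$ contains every Lipschitz function. This suffices, because $\Lambda_{a,b}$ is the time-one flow of a piecewise linear function.

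The set $\mathfrak p$ contains $1$ and $\psi$. It is a vector space by the product formula $(\phi_g^{\tau/n}\circ\phi_{\tilde g}^{\tau/n})^n\to\phi_{g+\tilde g}^\tau$, whose terms have bounded Lipschitz constants. It is invariant under translation of the argument, by conjugation with the flow of $1$. It is also closed under pointwise limits with bounded Lipschitz constants.

Therefore $\mathfrak p'=\{g':g\in\mathfrak p\}$ is a translation-invariant subspace of $L^\infty(\R)$ that is sequentially weak* closed. Since $L^1(\R)$ is separable, it is weak* closed by the Krein--\v Smulian theorem. Put
\[
\Sigma=\{\lambda\in\R:\cos\lambda s,\ \sin\lambda s\in\mathfrak p'\}.
\]
This set is closed and symmetric. By Wiener's theorem, a weak* closed translation-invariant subspace of $L^\infty(\R;\mathbb C)$ contains $e^{i\lambda s}$ whenever $\lambda$ lies in the support of the Fourier transform of one of its elements (combine \cite[Theorem 9.3]{Rudin} with the Hahn--Banach theorem). Hence $\operatorname{supp}\widehat{\psi'}\subset\Sigma$. As $\psi'$ is bounded and not constant, $\Sigma$ has a nonzero element.

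For $\lambda\ne0$, we have $\lambda\in\Sigma$ exactly when $\cos\lambda s,\sin\lambda s\in\mathfrak p$. If two trigonometric fields lie in $\mathfrak p$, so does their Lie bracket. Indeed, these fields and their derivatives are bounded, so the usual commutator formula for flows converges uniformly on $\R$, and hence uniformly on $\cZ$. Since $[e^{i\lambda s},e^{-i\mu s}]$ is a nonzero multiple of $e^{i(\lambda-\mu)s}$ for $\lambda>\mu>0$, we obtain
\begin{equation}\label{eq:diff}
\lambda,\mu\in\Sigma,\quad\lambda>\mu>0\quad\Longrightarrow\quad\lambda-\mu\in\Sigma .
\end{equation}

Suppose that $0\notin\Sigma$, and let $\mu$ be the least positive element of $\Sigma$. Repeated use of \eqref{eq:diff} gives $\Sigma\subset\mu\mathbb Z\setminus\{0\}$. So $\widehat{\psi'}$ is supported in this discrete set, and it involves no derivatives of point masses because $\psi'$ is bounded. Thus $\psi'$ has period $2\pi/\mu$ and mean zero, and $\psi$ is periodic, contrary to the assumption.

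Hence $0\in\Sigma$. This means that the field $g(s)=s$ lies in $\mathfrak p$, so positive dilations are gates. Conjugation by dilations rescales frequencies, and therefore $\Sigma=\R$. An $L^1$ function that annihilates $\mathfrak p'$ then has zero Fourier transform. So $\mathfrak p'=L^\infty(\R)$, and $\mathfrak p$ contains every Lipschitz function. \qed

\end{document}
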